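# The price of unknown heteroscedasticity in fixed effects panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost in a short panel when each subject has its own unknown mean parameters and its own unknown, unrestricted noise level. The errors are independent with mean zero, and their densities are bounded after scaling by the subject's noise level. They need not be symmetric or identically distributed. For a scalar slope, the price is the smallest factor by which an estimator must exceed, in the worst case, the standard deviation of generalized least squares with known variances. We find this price for every fixed design of the individual effects, under a uniformity condition on the regressor. It is governed by the number $k$ of residual degrees of freedom that a subject can set aside while still identifying the slope, and it is bounded if and only if $k\ge5$. With ordinary fixed effects and $n$ subjects, it is bounded for eight or more periods and of order $\sqrt{\ln n}$ for seven. Up to logarithms it is $n^{1/12}$, $n^{1/4}$, $n^{1/2}$ and $n$ for six, five, four and three periods, and it is infinite for two. The lower bounds hold for all estimators, even when the error densities are arbitrarily close to normal. We also prove a finite-sample oracle inequality for any number of common parameters, when five residual degrees of freedom per subject are reserved for the weights.

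*AMS classifications:* primary 62C20; secondary 62J05, 62G35

*Keywords:* Fixed effects; Heteroscedastic errors; Incidental parameter; Minimax lower bound; Weighted least squares

## 1. Introduction

The subjects of a panel usually differ both in level and in variability. Fixed effects allow for the first difference, and weighting is the standard response to the second. When the number of periods is small, however, neither the effects nor the variances can be estimated consistently. These are the two incidental parameter problems of Neyman and Scott [15], and in panel data they occur together.

Let $Y_i\in\mathbb R^T$ contain the responses of subject $i$. We consider the model

$$
Y_i=x_i\beta+W\alpha_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}
$$

Here $\beta$ is a scalar, $W$ is a known $T\times d$ matrix of rank $d$ with $1\le d<T$, and $x_i$ is a known vector outside the column space of $W$. The effects $\alpha_i\in\mathbb R^d$ are arbitrary. Ordinary fixed effects correspond to $W=\mathbf 1_T$. Individual trends, seasonal effects and two-way effects within sites correspond to other choices. The noise level $\sigma_i$ of subject $i$ is also arbitrary.

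Hu, You and Zhou [11] asked whether heteroscedasticity can be used to improve estimation in a fixed effects model. They proposed a weighted estimator for variances that are a smooth function of observed covariates. They contrasted this setting with that of Kézdi [12] and Stock and Watson [17], where the variances have no such structure and, in their view, can be neither estimated nor exploited. We show that unstructured differences between subjects can be exploited, and we determine to what extent.

Earlier work on unrestricted variances mainly concerns models without incidental mean parameters. Weights estimated from replicates were studied in [4,8,15]. Carroll and Cline [2] showed that the usual weighted estimators are generally inconsistent for asymmetric errors. They also showed that, for normal errors, inverse sample variance weights need five degrees of freedom to give the usual rate. These results concern particular estimators.

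A more recent literature gives rates and lower bounds for a common mean when every observation has its own variance [3,5,6,10,14,16]. In particular, Compton and Valiant [5] show that two normal coordinates with a shared variance already allow rates comparable to those with known variances. This literature assumes normal or symmetric errors, and Devroye et al. [6] name the asymmetric case as a challenge. Leave-out constructions remove incidental parameter bias in the work of Kline, Saggio and Sølvsten [13], where the target is a variance component. We know of no earlier minimax result for the comparison with known variances in (1.1).

We assume that the errors are independent and centered, with densities bounded by $B/\sigma_i$. The variances within a subject are then comparable, while those of different subjects are unrestricted. Let $\rho_n$ be the best worst-case ratio of the estimation error to the standard deviation of generalized least squares (GLS) with known variances. For ordinary fixed effects and any regressor with within-subject variation, Theorem 3 gives the following orders.

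| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|
| $\rho_n$ | $\infty$ | $n$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/12}$ | $\sqrt{\ln n}$ | $1$ |

The entries for $3\le T\le6$ hold up to logarithms, and those for $T\ge7$ up to constants.

Theorem 3 covers every matrix $W$, subject to a uniformity condition on the $x_i$. The answer depends on the design through two integers only. When the rows of $W$ are in general position, the price is bounded exactly when $T\ge2d+6$. Each individual effect therefore costs two periods, although it removes only one residual degree of freedom. The main difficulty is the lower bound, which must hold for biased and nonlinear estimators and for all designs. We prove it by moving a change of slope through subjects of increasing variance, while keeping the errors independent and centered.

The paper is organized as follows. Section 2 gives the assumptions and pilot estimators. Section 3 constructs the weighted estimators. Section 4 determines the price, and also the minimax rate when most subjects are precise. Section 5 treats any number of common parameters, including partially linear and two-way models. Section 6 concludes. The proofs are in the Appendix.

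## 2. Pilot estimators

For a set $S$ of periods, a subscript $S$ selects the corresponding rows. Let $M_S$ be the orthogonal projection of $\mathbb R^S$ onto the orthogonal complement of the columns of $W_S$, and write $M$ when $S$ contains all periods. Define

$$
k(x)=\max\{\operatorname{rank}M_S:\ M_{S^c}x_{S^c}\ne0\},\qquad \nu=T-d-1 .
$$

Thus $k(x)$ is the largest number of residual degrees of freedom that can be set aside while the remaining periods identify $\beta$. The integer $\nu$ counts the residual degrees of freedom in a subject's own regression on $(x,W)$. The contrasts supported on $S$ omit a nonzero contrast supported on $S^c$, so $k(x)\le\nu$.

**Assumption 1.** The errors $\varepsilon_{it}$ are independent with mean zero. With $\sigma_i^2=\max_t\operatorname{var}(\varepsilon_{it})<\infty$, each $\varepsilon_{it}$ has a density bounded by $B/\sigma_i$, where $B\ge1$ is fixed.

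**Assumption 2.** There are an integer $k$ and a constant $c_0>0$ such that, for every $i$, $k(x_i)=k$ and a maximizing set $S_i$ can be chosen with $|M_{E_i}x_{i,E_i}|\ge c_0|Mx_i|$, where $E_i=S_i^c$.

**Remark 1.** Assumption 2 holds whenever the $x_i$ are equal. It holds for all choices of the $x_i$ when every $d$ rows of $W$ are linearly independent, and then $k=(T-2d-1)_+$. Indeed, an identifying set needs $d+1$ periods. If no set of that size identifies $\beta$, then $Mx=0$, and compactness gives $c_0$. In particular, $k=(T-3)_+$ for ordinary fixed effects and $k=(T-5)_+$ for individual linear trends.

Other designs behave differently. If a subject is a two-way table with its own row and column effects, the best identifying set is a $2\times2$ subtable. This gives $k=5$ for a $4\times4$ table and $k=4$ for a $3\times5$ table.

We may absorb a component of $x_i$ into $\alpha_i$ and rescale each subject. We therefore assume throughout Sections 2–4 that

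$$
W^\top W=I_d,\qquad W^\top x_i=0,\qquad |x_i|=1 .
$$

Put $A_p=\sum_i\sigma_i^{-p}$, and let $V$ be the variance of the GLS estimator of $\beta$ that uses the true variances. Assumption 1 implies $\operatorname{var}(\varepsilon_{it})\ge\sigma_i^2/(12B^2)$. Hence

$$
A_2\le V^{-1}\le12B^2A_2 . \tag{2.1}
$$

Constants $c,C$ do not depend on $n$, the $x_i$, the parameters or the error laws. All $O_P$ statements are uniform in the same sense, and $n$ is taken sufficiently large.

Let $b_i=x_i^\top Y_i$ be the slope fitted to subject $i$, and let $R_i=|MY_i-x_ib_i|$ be the length of its residual. For $0<p<\nu$, put $\widehat A_p=\sum_iR_i^{-p}$. The pilot estimator $\widetilde\beta_p$ is a weighted median of the $b_i$ with weights $R_i^{-p}$.

**Theorem 1.** *Under Assumption 1, uniformly in $0<p<\nu$ and $0<q\le\min(p,2)$,*

$$
A_p=O_P(\widehat A_p),\qquad 
\widehat A_p=O_P\Big(\frac{A_p}{\nu-p}\Big),\qquad
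|\widetilde\beta_p-\beta|^q=O_P\Big(\frac{A_{p-q}}{(\nu-p)A_p}\Big).
$$

The pilot is in general biased, because $R_i$ and $b_i$ are dependent. Its role is to locate $\beta$ to within the noise level of the informative subjects.

## 3. Weighted estimation

We estimate the slope from the periods in $E_i$ and compute the weight from those in $S_i$. Put

$$
\bar b_i=\frac{x_{i,E_i}^\top M_{E_i}Y_{i,E_i}}{|M_{E_i}x_{i,E_i}|^2},\qquad
D_i(b)=|M_{S_i}(Y_i-x_ib)_{S_i}| .
$$

For fixed $b$ these two statistics are independent, and neither involves $\alpha_i$.

For $p+1/2<\nu$, let $h$ be the largest integer power of two not exceeding $(\widehat A_p/\widehat A_{p+1/2})^2$. Let $\check\beta_p$ be the multiple of $h$ nearest to $\widetilde\beta_{p+1/2}$. This rounding is Le Cam's discretization device; see [18, Section 5.7]. Define

$$
\widehat\beta_p=\frac{\sum_iD_i(\check\beta_p)^{-p}\,\bar b_i}{\sum_iD_i(\check\beta_p)^{-p}} .
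$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

(i) *If $k\ge5$, then $\widehat\beta_2-\beta=O_P(A_2^{-1/2})$.*

(ii) *If $k=4$, then $\widehat\beta_2-\beta=O_P\{(\ln n/A_2)^{1/2}\}$.*

(iii) *If $k=3$, then $\widehat\beta_2-\beta=O_P(A_{3/2}^{2/3}/A_2)$ and $\widehat\beta_{3/2}-\beta=O_P\{(A_1\ln n)^{1/2}/A_{3/2}\}$.*

(iv) *If $k=2$, then $\widehat\beta_1-\beta=O_P\{(n\ln n)^{1/2}/A_1\}$.*

By (2.1), part (i) matches GLS up to a constant for every configuration of variances. This includes configurations in which a single subject carries nearly all the information.

## 4. The price of unknown variances

Fix $\gamma\in(0,1/2)$ and define

$$
\rho_n=\inf\Big\{r:\ \text{some estimator satisfies }\sup\Pr\big(|\widehat\beta-\beta|>r\sqrt V\big)\le\gamma\Big\}.
$$

The supremum is over $\beta$, the $\alpha_i$ and all error laws satisfying Assumption 1. We write $\rho_n\approx r_n$ if $c\,r_n/\ln n\le\rho_n\le Cr_n(\ln n)^{3/2}$.

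For $0<\eta\le1/2$, call a density *$\eta$-normal at scale $s$* if it has mean zero and lies between $1-\eta$ and $1+\eta$ times the $N(0,s^2)$ density. Independent errors that are $\eta$-normal at a common scale within each subject satisfy Assumption 1.

**Theorem 3.** *Under Assumption 2, for all sufficiently large $n$,*

$$
\begin{array}{ll}
\rho_n\asymp1 & \text{if } k\ge5,\\
\rho_n\asymp\sqrt{\ln n} & \text{if } k=4,\\
\rho_n\approx n^{1/12} & \text{if } k=3,\\
\rho_n\approx n^{1/4} & \text{if } k=2,\\
\rho_n\approx n^{1/2} & \text{if } k\le1\text{ and }\nu\ge2,\\
\rho_n\approx n & \text{if } \nu=1,\\
\rho_n=\infty & \text{if } \nu=0 .
\end{array}
$$

*For every fixed $\eta$, the lower bounds remain valid when the errors of each subject are required to be $\eta$-normal at a common scale.*

The next result shows what happens when the benchmark is the ordinary root-$n$ rate.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and restrict the model so that $\sigma_i\le1$ for at least three quarters of the subjects. The smallest error that can be guaranteed with probability $1-\gamma$ is of order*

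$$
n^{-1/2}\ \text{ if }k\ge2,\qquad 1/\ln n\ \text{ if }k=1,\qquad 1\ \text{ if }k=0 .
$$

*The lower bounds hold for $\eta$-normal errors.*

With ordinary fixed effects, a noisy minority thus rules out uniform consistency for $T\le3$, and forces a logarithmic rate for $T=4$. Root-$n$ estimation is possible from $T=5$ onward.

**Remark 2.** Bahadur and Savage [1] changed a mean by moving a little probability far into the tail. Here that is prevented within a subject by its own scale, but noisier subjects can play the role of the tail. The proof transfers the discrepancy between two slopes from one noise level to the next. Independence preserves some features of the discrepancy. What remains is concentrated in at most $k$ residual directions, and this is how $k$ enters the lower bound.

## 5. Models with many common parameters

Now consider

$$
Y_i=X_i\theta+r_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{5.1}
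$$

where $\theta$ has arbitrary dimension and includes all fixed effects. The deterministic vector $r_i$ allows for an approximation error.

Split the periods of subject $i$ into fixed sets $E_i$ and $S_i$. Let $P_i$ be a fixed orthogonal projection of $\mathbb R^{S_i}$, and put $D_i=|P_iY_{i,S_i}|$. Let $\widehat\theta$ be a least squares solution based on the periods in $E_i$, with weights $D_i^{-2}$. If $a^\top\theta$ is estimable from these periods, let $V_E(a)$ be the variance of its GLS estimator based on them.

**Theorem 5.** *Suppose that Assumption 1 holds, that $\operatorname{rank}P_i\ge5$, and that $|P_i\,\mathrm E Y_{i,S_i}|\le K\sigma_i$ for all $i$. For every such $a$,*

$$
\mathrm E(a^\top\widehat\theta-a^\top\theta)^2\le C\Big(1+\sum_i|r_i|^2/\sigma_i^2\Big)V_E(a),
$$

*where $C$ depends only on $T$, $B$ and $K$. Moreover:*

(i) *If all $r_i=0$, the estimator is unbiased.*

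(ii) *If the errors are $N(0,\sigma_i^2)$, $K=0$ and all $P_i$ have rank $m\ge5$, one may take $C=m/(m-4)$.*

(iii) *If $X_i^\top X_i\preceq\Gamma X_{i,E_i}^\top X_{i,E_i}$ for all $i$, then $V_E(a)$ is at most $12B^2\Gamma$ times the variance of GLS based on all periods.*

No condition is placed on leverage or on the number of parameters. We give three applications.

*Two-way effects.* Let the mean be the sum of a worker effect and a firm effect. Suppose that each worker is observed for $T\ge9$ periods at no more than two firms. Put one period at each firm in $E_i$, and let $P_i$ remove the firm means from the other periods. Then $K=0$ and $\Gamma=T$. Every estimable contrast is estimated without bias, with variance within a constant of full GLS, on every worker–firm network.

*Partially linear models.* In the model of [11], the mean is $X_{it}^\top\beta+g(U_{it})+\mu_i$. Suppose that $X_{it}^\top\beta+g(U_{it})$ is bounded and that the $\sigma_i$ are bounded below, with no upper bound or smoothness assumed. For $T\ge8$, let $P_i$ remove the mean from six periods. Theorem 5 then applies to $\beta$ and to the values of $g$, for a spline space of any dimension, with $r_i$ the spline approximation error.

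*General linear constraints.* Let $X_i=ZG_i$, where the $G_i$ are arbitrary and $Z$ is a $T\times m$ matrix, $m\ge2$, with every $m$ rows independent. Take $r_i=0$ and put $m$ periods in $E_i$. Theorem 5 then matches full GLS for all choices of the $G_i$ when $T\ge2m+5$. This is impossible when $T\le2m+3$. To see this, apply Theorem 3 with $W$ spanning a generic hyperplane in the column space of $Z$.

## 6. Concluding remarks

Heteroscedasticity across subjects need not be estimable to be useful. In model (1.1), under Assumptions 1 and 2, the accuracy of known variances can be recovered up to a constant exactly when five residual degrees of freedom can be spared. Theorem 3 gives the cost of having fewer.

Some questions remain. We have not determined the logarithmic factors in four cases of Theorem 3, nor the boundary case $T=2m+4$ in Section 5. Our lower bounds use error laws whose shapes differ between periods. They do not cover errors that are identically distributed within a subject, for which differences between periods are symmetric. Serial dependence, and unbounded variance ratios within a subject, are also outside our assumptions.

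## Appendix. Proofs of main results

We begin with five lemmas. The first two serve the upper bounds and the other three the lower bounds.

**Lemma A.1.** *Let Assumption 1 hold, let $P$ be an orthogonal projection of $\mathbb R^S$ of rank $m\ge1$, and put $R=|P\varepsilon_{i,S}-z|$ for a fixed vector $z$. Then*

$$
\Pr(R\le t)\le C(t/\sigma_i)^m,\qquad 
\mathrm ER^{-p}\le C\sigma_i^{-p}/(m-p)\quad(0\le p<m).
$$

*If $z=0$ and $0<q\le\min(p,2)$, then also $\mathrm E(|\varepsilon_{i,S}|^qR^{-p})\le C\sigma_i^{q-p}/(m-p)$.*

**Proof.** Write $P=Q^\top Q$, where $Q$ has $m$ orthonormal rows. By the Cauchy–Binet formula, some set $G$ of $m$ columns has $|\det Q_G|\ge2^{-T/2}$. Since all singular values are at most one, $\|Q_G^{-1}\|\le2^{T/2}$.

Given $\varepsilon_{i,S\setminus G}$, the vector $Q\varepsilon_{i,S}$ has density at most $C\sigma_i^{-m}$. This proves the first bound conditionally, and the second follows conditionally by integration. For $z=0$ we have $|\varepsilon_{i,S}|\le C(R+|\varepsilon_{i,S\setminus G}|)$. The last bound follows by applying the conditional second bound with exponents $p-q$ and $p$. □

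**Lemma A.2.** (i) *If $U_i\ge0$ and $\Pr(U_i<\lambda_i)\le\epsilon$ for constants $\lambda_i\ge0$, then $\sum U_i\ge\frac12\sum\lambda_i$ with probability at least $1-2\epsilon$.*

(ii) *Let $Z_1,\dots,Z_n$ be independent and centered, with $\Pr(|Z_i|>z)\le(v_i/z)^r$ for all $z>0$. Then $\mathrm E|\sum Z_i|\le C_r\|v\|_r$ if $1<r<2$, and $\mathrm E|\sum Z_i|\le C\|v\|_2\sqrt{\ln n}$ if $r=2$.*

**Proof.** For (i), apply Markov's inequality to $\sum\lambda_i1(U_i<\lambda_i)$.

For (ii), truncate at $t=\|v\|_r$. The parts above $t$ have total absolute mean at most $C_rt$. The second moments of the other parts sum to at most $C_rt^2$ if $r<2$. If $r=2$, they sum to at most $\sum v_i^2\{1+\ln(t^2/v_i^2)\}\le t^2(1+\ln n)$. Center the two parts separately. □

We now introduce the notation for the lower bounds. Let $\phi_s$ be the $N(0,s^2)$ density and $\Phi_s=\phi_s^{\otimes T}$. For functions $h_t$ on $\mathbb R$, write $h_E=\bigotimes_{t\in E}h_t$. For functions on $\mathbb R^T$, write $h\simeq h'$ if the signed measures $h\,du$ and $h'\,du$ have the same image under $u\mapsto Mu$.

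A function on $\mathbb R$ is *neutral* if its integral and first moment both vanish. A product $\bigotimes_th_t$ is *compatible* if, for some $\alpha$, each $h_t$ is either neutral or has integral one and first moment $(W\alpha)_t$. Let $\mathcal A$ be the linear span of the compatible products. It is invariant under translations by vectors $W\alpha$. Put

$$
\mathcal K_\tau h(u)=\int h(u-W\alpha)\,\phi_\tau^{\otimes d}(\alpha)\,d\alpha ,
$$

so that $\mathcal K_\tau h\simeq h$.

Finally, let $\|h\|_s$ be the infimum of the total variations of the complex measures $\lambda$ for which

$$
h(u)=\Phi_s(u)\int e^{\mathrm i\omega^\top u}\lambda(d\omega).
$$

Clearly $|h|\le\|h\|_s\Phi_s$. The use of a Fourier norm to control decompositions into products is classical; see Varopoulos [19].

**Lemma A.3.** *There is $c_1=c_1(W,\eta)>0$ with the following property. Let $h\in\mathcal A$ be real, with $\int h=0$ and $\|\mathcal K_\tau h\|_s\le c_1$. Then $\Phi_{2s}+h\simeq q$, where $q$ is a mixture of products of densities that are $\eta$-normal at scale $2s$.*

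**Proof.** By rescaling, take $s=1$. Put $\zeta=\mathcal K_\tau h$. For a function $f$ on $\mathbb R$, define

$$
\mathcal Lf(u)=\Big\{\int f+u\int vf(v)\,dv\Big\}\phi_1(u),\qquad \mathcal Nf=f-\mathcal Lf .
$$

The function $\mathcal Nf$ is neutral.

For each set $E$, the range of $\mathcal L^{\otimes E}$ is finite dimensional. Let $\Pi_E$ be a linear projection of this range onto the span of the functions

$$
e_{E,\alpha}(u_E)=\prod_{t\in E}\{1+(W\alpha)_tu_t\}\phi_1(u_t),\qquad \alpha\in\mathbb R^d .
$$

Fix a basis of this span consisting of such functions. The operator

$$
\mathcal P=\sum_E(\Pi_E\mathcal L^{\otimes E})\otimes\mathcal N^{\otimes E^c}
$$

is bounded on $L^1\{\prod_t(1+|u_t|)\,du\}$. For a compatible product $\bigotimes_th_t$, the function $\mathcal L^{\otimes E}h_E$ is zero or some $e_{E,\alpha}$. Hence $\mathcal P$ fixes every element of $\mathcal A$. Integrating over translations gives $\mathcal P\zeta=\zeta$.

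Taking real parts in its Fourier representation, we can write $\zeta$ as an integral of products $\bigotimes_tf_t$, where each $f_t$ is $\phi_1$ times a sine or cosine. The real signed measure in this integral has total variation at most $Cc_1$. Apply $\mathcal P$ under the integral. This expresses $\zeta$ as an integral of products

$$
e_{E,\alpha}\otimes\bigotimes_{t\notin E}\mathcal Nf_t ,
$$

with $\alpha$ in a fixed finite set and total variation at most $Cc_1$.

Translate each product by $-W\alpha$, which does not change it up to $\simeq$. The factors in $E$ now have integral one and mean zero, and the others are neutral. All are bounded in absolute value by $C\phi_2$. Write each factor in $E$ as $\phi_2$ plus a neutral function and expand. The terms with no neutral factor have total coefficient $\int\zeta=0$. After rescaling the neutral factors and absorbing signs, we obtain

$$
\zeta\simeq\int n_S\otimes\phi_2^{\otimes S^c}\,d\Xi .
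$$

Here $S\ne\emptyset$, each $n_t$ is neutral with $|n_t|\le\eta\phi_2$, and $\Xi$ is a positive measure of mass at most $C\eta^{-T}c_1$. Choose $c_1$ to make this mass at most one.

Let $(\epsilon_t)_{t\in S}$ be uniform among the sign vectors with product one. Then

$$
\Phi_2+n_S\otimes\phi_2^{\otimes S^c}
=\mathrm E\Big\{\bigotimes_{t\in S}(\phi_2+\epsilon_tn_t)\Big\}\otimes\phi_2^{\otimes S^c}.
$$

The right side is a mixture of the required kind. Integrate over $\Xi$ and give the remaining mass to $\Phi_2$. □

Fix a unit vector $x$ with $W^\top x=0$ and $k(x)=k$, and a number $\delta$ with $0<|\delta|\le1/2$. Put $\ell_j=4^j$ and

$$
f_{j,t}=\phi_{\ell_j},\qquad g_{j,t}=\phi_{\ell_j}(\,\cdot-\delta x_t).
$$

Write $f_j$ and $g_j$ for the products over all periods. Let $\mathcal E=\{E:M_Ex_E\ne0\}$. For $0\le a\le j$, define

$$
\xi_{aj}=\sum_{E\in\mathcal E}\ \bigotimes_{t\notin E}(g_{a,t}-g_{j,t})\otimes(g_{j,E}-f_{j,E}).
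$$

**Lemma A.4.** *We have $\xi_{aa}=g_a-f_a$. The function $\xi_{aj}-\xi_{a,j+1}$ belongs to $\mathcal A$ and has integral zero. For $\tau\in\{\ell_j,4\ell_j\}$,*

$$
\int|\xi_{aj}|\le\frac{C|\delta|}{\ell_j},\qquad
\|\mathcal K_\tau\xi_{aj}\|_{2\tau}\le\frac{C|\delta|}{\ell_j}\Big(\frac{\ell_j}{\ell_a}\Big)^k .
$$

**Proof.** When $j=a$, only the set of all periods contributes, which gives the first assertion.

Put $n_t=g_{a,t}-g_{j,t}$, a neutral function. Expanding $g_a=\bigotimes_t(n_t+g_{j,t})$ gives

$$
g_a-\xi_{aj}=\sum_{E\notin\mathcal E}n_{E^c}\otimes g_{j,E}+\sum_{E\in\mathcal E}n_{E^c}\otimes f_{j,E}.
$$

If $E\notin\mathcal E$, then $\delta x_E=W_E\alpha$ for some $\alpha$. Every term is therefore compatible, and $\xi_{aj}-\xi_{a,j+1}\in\mathcal A$. Each $\xi_{aj}$ has integral zero. The $L^1$ bound follows from $\int|g_{j,E}-f_{j,E}|\le C|\delta|/\ell_j$.

For the last bound, rescale so that $\ell_j=1$. The fine scale becomes $\sigma=\ell_a/\ell_j$, and $\delta$ becomes $\vartheta=\delta/\ell_j$. Expand the factors $n_t$. Then $\mathcal K_\tau\xi_{aj}$ is a signed sum of at most $3^T$ differences $H_1-H_0$, where

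$$
H_z(u)=(2\pi)^{-T/2}(\det\Sigma)^{-1/2}\exp\{-\tfrac12(u-m)^\top\Sigma^{-1}(u-m)\},
\qquad \Sigma=\operatorname{diag}(s_t^2)+\tau^2WW^\top .
$$

Each difference corresponds to sets $E\in\mathcal E$ and $F\subset E^c$. We have $s_t=\sigma$ on $F$ and $s_t=1$ elsewhere, while $m_t=z\vartheta x_t$ on $E$ and $m_t=\vartheta x_t$ elsewhere.

Let $G\subset F$ index a maximal linearly independent set of rows of $W_F$. Then $|F\setminus G|=\operatorname{rank}M_F\le\operatorname{rank}M_{E^c}\le k$. Expanding the determinant in principal minors gives

$$
\det\Sigma\ge\det(\tau^2W_GW_G^\top)\prod_{t\notin G}s_t^2\ge c\,\sigma^{2k}.
$$

Now take complex $z$ with $|z|=1/|\vartheta|\ge2$. Since $\Sigma\preceq2\tau^2I$, the ratio $H_z/\Phi_{2\tau}$ is a constant times a character times a decaying real Gaussian function. Its Fourier norm therefore equals its maximum modulus.

Write $m=m'+\mathrm im''$. Then $|m'|\le2$ and $|m''|\le1$. Since $m''$ is supported on $E$, we have $m''^\top\Sigma^{-1}m''\le1$. Also,

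$$
-\tfrac12(u-m')^\top\Sigma^{-1}(u-m')+\frac{|u|^2}{8\tau^2}\le\frac{|m'|^2}{4\tau^2}\le1 .
$$

It follows that $\|H_z\|_{2\tau}\le C\sigma^{-k}$. Cauchy's formula

$$
H_1-H_0=\frac1{2\pi\mathrm i}\oint_{|z|=1/|\vartheta|}\frac{H_z\,dz}{z(z-1)}
$$

now gives $\|H_1-H_0\|_{2\tau}\le C|\vartheta|\sigma^{-k}$. □

**Lemma A.5.** *Let $\kappa\ge k$ be a fixed integer, and let $(\pi_j)_{j\ge0}$ be positive probabilities. Let $m_{aj}\ge0$, $a\le j$, satisfy $\sum_{j\ge a}m_{aj}=\pi_a$, and put $\bar m_{aj}=\sum_{l>j}m_{al}$. There is $c_2>0$, depending only on $W$, $\eta$ and $\kappa$, such that the following holds. If*

$$
|\delta|\,\ell_j^{\kappa-1}\sum_{a\le j}\bar m_{aj}\ell_a^{-\kappa}\le c_2\pi_{j+2}\quad\text{for all }j, \tag{A.1}
$$

*then there are mixtures $q_j$ of products of densities that are $\eta$-normal at scale $\ell_j$ for which the images under $M$ of $p_0=\sum\pi_jq_j$ and $p_1=\sum\pi_jg_j$ satisfy*

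$$
\chi^2(p_0\,\|\,p_1)\le C\delta^2\sum_j\frac{\ell_j^{\kappa-2}}{\pi_{j+2}}\sum_{a,a'\le j}m_{aj}m_{a'j}\,\ell_{\max(a,a')}^{-\kappa}. \tag{A.2}
$$

*For $\kappa\ge1$, the inner sum is at most $C\sum_{a\le j}m_{aj}^2\ell_a^{-\kappa}$.*

**Proof.** Put $h_j=\sum_{a\le j}\bar m_{aj}(\xi_{aj}-\xi_{a,j+1})$. Telescoping gives

$$
p_1=\sum_j\pi_jf_j+\sum_jh_j+\sum_j\sum_{a\le j}m_{aj}\xi_{aj},
$$

where all series converge in $L^1$ by Lemma A.4.

By that lemma and (A.1), Lemma A.3 applies to $h_j/\pi_{j+2}$, with $\tau=\ell_{j+1}$ and $s=2\tau$. It yields $q_{j+2}\simeq f_{j+2}+h_j/\pi_{j+2}$. Take $q_0=f_0$ and $q_1=f_1$. Then

$$
p_1-p_0\simeq\sum_ju_j,\qquad u_j=\sum_{a\le j}m_{aj}\mathcal K_{\ell_j}\xi_{aj}.
$$

Jensen's inequality and the Cauchy–Schwarz inequality give

$$
\chi^2\le\int\frac{(\sum_ju_j)^2}{p_1}\le\sum_j\int\frac{u_j^2}{\pi_{j+2}\,g_{j+2}} .
$$

We have $\Phi_{2\ell_j}\le Cg_{j+2}$. In each cross term of $u_j^2$, use the Fourier bound of Lemma A.4 for the larger of $a,a'$ and the $L^1$ bound for the other. This proves (A.2). The last assertion follows from $\ell_{\max(a,a')}^{-\kappa}=(\ell_a\ell_{a'})^{-\kappa/2}2^{-\kappa|a-a'|}$. □

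**Proof of Theorem 1.** The variable $R_i$ is the length of a projection of $\varepsilon_i$ of rank $\nu$. Lemma A.1 gives the upper bound on $\widehat A_p$. Since $\Pr(R_i>K\sigma_i)\le T/K^2$, Lemma A.2(i) gives the lower bound.

At least half the weight is carried by subjects with $|b_i-\beta|\ge|\widetilde\beta_p-\beta|$. Hence

$$
\tfrac12\widehat A_p|\widetilde\beta_p-\beta|^q\le\sum_iR_i^{-p}|\varepsilon_i|^q .
$$

By Lemma A.1, the right side has mean at most $CA_{p-q}/(\nu-p)$. □

**Proof of Theorem 2.** In every case $p<k$ and $p+1/2<\nu$. Put $s=(A_p/A_{p+1/2})^2$. Theorem 1 with $q=1/2$ shows that $h/s$, $s/h$ and $(\check\beta_p-\beta)/s$ are $O_P(1)$.

Thus, for each $\epsilon>0$, with probability at least $1-\epsilon$ the value $\check\beta_p$ belongs to a deterministic set of at most $C_\epsilon$ points, all within $C_\epsilon s$ of $\beta$. By a union bound, it suffices to replace $\check\beta_p$ by one such deterministic point $b$.

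We have

$$
\sum_{\sigma_i<s/4}\sigma_i^{-p}\le(s/4)^{1/2}A_{p+1/2}=A_p/2 .
$$

For the remaining subjects, $D_i(b)\le|\varepsilon_i|+|b-\beta|=O_P(\sigma_i)$. Lemma A.2(i) gives $A_p=O_P\{\sum_iD_i(b)^{-p}\}$.

The numerator of the estimation error is $\sum Z_i$, where $Z_i=D_i(b)^{-p}(\bar b_i-\beta)$. The two factors are independent, and the second has mean zero and variance at most $\sigma_i^2/c_0^2$. So the $Z_i$ are independent and centered.

If $k\ge5$ and $p=2$, Lemma A.1 gives $\mathrm EZ_i^2\le C\sigma_i^{-2}$, which proves (i). In the other cases $r=k/p\in(1,2]$. Conditioning on $\bar b_i$ gives

$$
\Pr(|Z_i|>z)\le C\sigma_i^{-k}z^{-r}\,\mathrm E|\bar b_i-\beta|^r\le(C\sigma_i^{1-p}/z)^r .
$$

Lemma A.2(ii) now proves (ii)–(iv). □

**Proof of Theorem 3.**

*Upper bounds.* By (2.1), we may replace $\sqrt V$ by $A_2^{-1/2}$. The cases $k\ge4$ follow from Theorem 2.

For $k=3$, estimate the two bounds in Theorem 2(iii) by substituting $\widehat A_p$ for $A_p$, and use the estimator with the smaller estimated bound. By Theorem 1, its error is of the order of the smaller true bound, hence of at most their geometric mean. Hölder's inequality gives $A_1\le n^{1/3}A_{3/2}^{2/3}$. The geometric mean is therefore at most $n^{1/12}(\ln n)^{1/4}A_2^{-1/2}$.

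For $k=2$, put $p=2-1/\ln n$ and $u=A_1/A_2^{1/2}\ge1$. We have $A_p^{1/p}\asymp A_2^{1/2}$ and $A_{p-1}\le eA_1^{p-1}$. Theorem 1 with $q=1$ and Theorem 2(iv) give

$$
A_2^{1/2}|\widetilde\beta_p-\beta|=O_P(u\ln n),\qquad
A_2^{1/2}|\widehat\beta_1-\beta|=O_P\{(n\ln n)^{1/2}/u\}.
$$

Put $\widehat u=\widehat A_1/\widehat A_p^{1/p}$. By Theorem 1, $\widehat u=O_P(u)$ and $u=O_P(\widehat u\sqrt{\ln n})$. Use $\widehat\beta_1$ if $\widehat u\ge n^{1/4}$, and $\widetilde\beta_p$ otherwise. This gives $\rho_n\le Cn^{1/4}(\ln n)^{3/2}$.

For $k\le1$ and $\nu\ge1$, apply Theorem 1 with $p=q=\min(\nu,2)-1/\ln n$. Since $A_0=n$ and $A_p^{1/p}\ge A_2^{1/2}$, we obtain $\rho_n\le C(n\ln n)^{1/\min(\nu,2)}$.

*Reduction of the lower bounds.* Let the $\alpha_i$ be independent $N(0,\Lambda^2I_d)$. Since $W^\top Y_i=\alpha_i+W^\top\varepsilon_i$, the total variation distance between the laws of $(MY_i,W^\top Y_i)_i$ and $(MY_i,\alpha_i)_i$ tends to zero as $\Lambda\to\infty$.

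An estimator with failure probability at most $\gamma$ thus gives randomized estimators based only on the $MY_i$, whose failure probabilities have upper limit at most $\gamma$ under each configuration. By Fatou's lemma, the same holds after averaging over configurations. It therefore suffices to compare laws of the $MY_i$.

Apply Lemma A.5 to each subject. Under both hypotheses, subject $i$ independently receives scale $\ell_j$ with probability $\pi_j$. Under one hypothesis the slope is $\delta$ and the errors are normal. Under the other the slope is zero and the error law is drawn from $q_j$.

Put $I=n\sum_j\pi_j\ell_j^{-2}$, and suppose that $I\to\infty$. Chebyshev's inequality and (2.1) give $V\le3/I$ with probability tending to one under both hypotheses. Suppose also that (A.2) is at most $C\epsilon^2/n$, where $\epsilon$ is a small constant. The two joint laws are then within $C\epsilon$ in total variation. An estimator with $r\sqrt{3/I}<\delta/2$ would distinguish them with total error at most $2\gamma+o(1)$, which is impossible for small $\epsilon$. Consequently,

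$$
\rho_n\ge c\,\delta\sqrt I . \tag{A.3}
$$

In each construction below we choose an integer $J$, put $L=\ell_J$, and specify $\pi_j$ for $j\le J$ up to a normalizing factor bounded above and below. For $j>J$, take $\pi_j=2^{J-j}\pi_J$ and $m_{jj}=\pi_j$. These indices contribute at most $C\delta^2\pi_J/L^2$ to (A.2).

Unless stated otherwise, take $m_{aJ}=\pi_a$ for $a\le J$. Then (A.1) need only be checked for $j<J$, with $\bar m_{aj}=\pi_a$. For $\kappa\ge1$, (A.2) becomes

$$
\chi^2\le C\delta^2L^{\kappa-2}\pi_J^{-1}\sum_{a\le J}\pi_a^2\ell_a^{-\kappa}. \tag{A.4}
$$

*The case $k\ge5$.* Standard normal errors and two slopes differing by $\epsilon/\sqrt n$ give $\rho_n\ge c$.

*The case $k=4$.* Take $\kappa=4$ and $L\asymp n^{1/5}$. Put $w_j=J+1-j$ and $F_a=\sum_{j=a}^Jw_j\ge w_a^2/2$. Choose

$$
\pi_j\propto w_j\ell_j^2/L^2,\qquad m_{aj}=\pi_aw_j/F_a\quad(a\le j\le J),\qquad \delta=\epsilon L/\sqrt{nJ}.
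$$

Here $\pi_{j+2}\ge c\pi_j$. For $j<J$, the left side of (A.1) is at most $C(\delta LJ)\ell_j^2/L^2$, and for $j\ge J$ it vanishes. Since $\delta LJ\to0$, (A.1) holds. Moreover,

$$
\chi^2\le\frac{C\delta^2}{L^2}\Big(1+\sum_{a\le J}\frac{w_a^2}{F_a^2}\sum_{j=a}^Jw_j\Big)\le\frac{C\delta^2J}{L^2}=\frac{C\epsilon^2}{n}.
$$

As $I\asymp nJ^2/L^2$, (A.3) gives $\rho_n\ge c\sqrt{\ln n}$.

*The case $k=3$.* Take $\kappa=3$, $L\asymp n^{1/3}$ and $\delta=\epsilon L^{-1/2}$. Let $\pi_0\propto L^{-3/2}$ and $\pi_j\propto\ell_j^2/L^2$ for $1\le j\le J$. The left side of (A.1) is at most $C\epsilon\ell_j^2/L^2$, so (A.1) holds for small $\epsilon$. By (A.4), $\chi^2\le C\epsilon^2L^{-3}$. Since $I\ge c\sqrt n$, we obtain $\rho_n\ge cn^{1/12}$.

*The case $k=2$.* Take $\kappa=2$, $L\asymp\sqrt{n\ln n}$, $\pi_j\propto\ell_j/L$ and $\delta=\epsilon$. The left side of (A.1) is at most $C\epsilon\ell_j/L$, and (A.4) gives $\chi^2\le C\epsilon^2J/L^2$. Since $I\asymp n/L$, we obtain $\rho_n\ge c(n/\ln n)^{1/4}$.

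*The case $k\le1$.* Take $\kappa=1$, $L\asymp n^2$, $\pi_j\propto1/J$ and $\delta=\epsilon$. The left side of (A.1) is at most $C\epsilon/J$, and (A.4) gives $\chi^2\le C\epsilon^2/n^2$. Since $I\asymp n/\ln n$, we obtain $\rho_n\ge c(n/\ln n)^{1/2}$.

*The case $\nu\le1$.* Here $k\le1$. Use the last construction with $\delta=-b$, where $0<|b|\le\epsilon$, and add $bx_i$ to the data. This gives a mixture of admissible configurations with slope $b$. Under it, each $MY_i$ has a law within $C/n^2$, in $\chi^2$ divergence, of

$$
P_*=\sum_j\pi_jN(0,\ell_j^2M).
$$

Choose one subject uniformly at random and replace its errors by $N(0,s^2I_T)$ errors, where $s\le1/2$. Then $V\le s^2$. The joint law of the $MY_i$ is within $Cn^{-1/2}$, in total variation, of the law $Q_b$ under which the chosen subject has law $N(bx_i,s^2M)$ and the others have law $P_*$.

Let $Q_\pm$ be the average of $Q_b$ over $b$ uniform on $\pm[\epsilon/2,\epsilon]$. Averaging over $b$ smooths the chosen subject's law along $x_i$. Its density is then at most $C_\epsilon s^{-\nu}$ times that of $N(0,M)$, and hence at most $C_\epsilon s^{-\nu}/\pi_0$ times that of $P_*$. The likelihood ratio of $Q_\pm$ to $P_*^{\otimes n}$ is an average of $n$ independent terms with mean one. Therefore

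$$
\chi^2(Q_\pm\,\|\,P_*^{\otimes n})\le\frac{C_\epsilon\ln n}{ns^\nu}.
$$

When this is small, the sign of an estimator cannot distinguish $Q_+$ from $Q_-$, and so $\rho_n\ge\epsilon/(2s)$. For $\nu=1$, take $s=K\ln n/n$ with $K$ large. For $\nu=0$, fix a large $n$ and let $s\to0$. □

**Proof of Theorem 4.**

*Upper bounds.* The ordinary median of the $b_i$ is farther than $K$ from $\beta$ only if at least $n/4$ subjects with $\sigma_i\le1$ have $|b_i-\beta|>K$. This has probability at most $4/K^2$, which settles $k=0$.

For $k\ge1$, round the median to an integer $b$. As in the proof of Theorem 2, we may treat $b$ as deterministic, with $|b-\beta|\le K$. Put $w_i=\{1+D_i(b)\}^{-2}$. Lemma A.2(i) gives $n=O_P(\sum w_i)$.

If $k\ge2$, Lemma A.1 gives $\mathrm Ew_i^2\le C\sigma_i^{-2}$. Hence $\sum w_i(\bar b_i-\beta)$ is centered with variance at most $Cn$, and $\sum w_i\bar b_i/\sum w_i$ has error $O_P(n^{-1/2})$.

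If $k=1$, put $e_i=\bar b_i-b$, $\Delta=\beta-b$ and $N=\lfloor\frac18\log_2n\rfloor$. Use the estimator $b+\sum w_i\psi(e_i)/\sum w_i$, where

$$
\psi(z)=\frac zN\sum_{j=N+1}^{2N}1(|z|\le2^j).
$$

Let $\bar\sigma_i=\max(\sigma_i,1)$. We have $\mathrm Ew_i\le C/\bar\sigma_i$, $\mathrm Ee_i=\Delta$, $\mathrm Ee_i^2\le C\bar\sigma_i^2$ and $\Pr(|e_i|\le H)\le CH/\sigma_i$. For $H\ge1$, it follows that

$$
\mathrm Ew_i\,\big|\mathrm E\{e_i1(|e_i|\le H)\}-\Delta\big|\le
\begin{cases}
C\bar\sigma_i/H, & H\ge\bar\sigma_i,\\
C(H^2/\bar\sigma_i^2+1/H), & H<\bar\sigma_i .
\end{cases}
$$

The sum of these bounds over dyadic $H$ is bounded. Since $w_i$ and $e_i$ are independent, $\sum w_i\{\psi(e_i)-\Delta\}$ has mean $O(n/N)$. Its variance is $O(n^{3/2})$, because $|\psi|\le n^{1/4}$. The error is therefore $O_P(1/\ln n)$.

*Lower bounds.* For $k\ge2$, standard normal errors give the rate $n^{-1/2}$.

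For $k\le1$, use the constructions in the proof of Theorem 3 with $\kappa=k$, $L\asymp n$ and $\pi_0=0.9$. After the data are halved, at least three quarters of the subjects have $\sigma_i\le1$ with probability tending to one.

If $k=1$, take $\pi_j\propto1/J$ for $1\le j\le J$ and $\delta=\epsilon/J$. If $k=0$, take $\pi_j\propto1/\ell_j$ for $1\le j\le J$ and $\delta=\epsilon$. In both cases (A.1) holds for small $\epsilon$, and (A.2) is at most $C\epsilon^2/L$. The two slopes cannot be distinguished, so the error is at least $c\delta$. □

**Proof of Theorem 5.** Write $Z_i=X_{i,E_i}$. Let $\mu$ minimize

$$
\sum_iD_i^{-2}|Z_i\mu|^2-2a^\top\mu ,
$$

and put $v_i=D_i^{-2}Z_i\mu$. The $v_i$ are unique, and $a^\top\widehat\theta=\sum v_i^\top Y_{i,E_i}$. They minimize $\sum D_i^2|v_i|^2$ subject to $\sum Z_i^\top v_i=a$.

Given the observations in the sets $S_i$, the estimator has variance at most $U=\sum\sigma_i^2|v_i|^2$. Its conditional bias is $\sum v_i^\top r_{i,E_i}$, whose square is at most $U\sum|r_i|^2/\sigma_i^2$. It remains to bound $\mathrm EU$. We vary one weight at a time, as is done for random conductances in [9].

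Put $\omega_i=\sigma_i^2/D_i^2$ and $G_i=|Z_i\mu|^2/\sigma_i^2$. The $\omega_i$ are independent, and

$$
U=\sum_i\omega_i^2G_i,\qquad \sum_iD_i^2|v_i|^2=\sum_i\omega_iG_i .
$$

With the other weights fixed, $G_i$ is nonincreasing in $\omega_i$. Indeed, adding the optimality inequalities for $\mu$ at two values $\omega_i$ and $\omega_i'$ gives $(\omega_i-\omega_i')(G_i-G_i')\le0$. Chebyshev's association inequality, under the size-biased law of $\omega_i$, therefore gives

$$
\mathrm E(\omega_i^2G_i)\le\frac{\mathrm E\omega_i^2}{\mathrm E\omega_i}\,\mathrm E(\omega_iG_i).
$$

Let the deterministic vectors $v_i^*$ minimize $\sum\sigma_i^2|v_i|^2$ under the same constraint, with minimum $V^*\le12B^2V_E(a)$. By the optimality of $v$,

$$
\sum_i\omega_iG_i\le\sum_i\omega_i^{-1}\sigma_i^2|v_i^*|^2 .
$$

Hence

$$
\mathrm EU\le\max_i\frac{\mathrm E\omega_i^2}{\mathrm E\omega_i}\cdot\max_i\mathrm E\omega_i^{-1}\cdot V^* . \tag{A.5}
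$$

Lemma A.1 gives $\mathrm E\omega_i^2\le C$, because $\operatorname{rank}P_i\ge5$. Also $\mathrm E\omega_i^{-1}\le T+K^2$, and $\mathrm E\omega_i\ge1/\mathrm E\omega_i^{-1}$ by Jensen's inequality. This proves the main bound and (i).

In case (ii), $V^*=V_E(a)$ and $\omega_i^{-1}$ is $\chi^2_m$. The two factors in (A.5) are then $1/(m-4)$ and $m$. Part (iii) follows by summing the assumed matrix inequalities with weights $\sigma_i^{-2}$ and using $\sigma_i^2/(12B^2)\le\operatorname{var}(\varepsilon_{it})\le\sigma_i^2$. □

The two-point testing bounds and the relations between $\chi^2$ divergence and total variation used above are standard; see [7].

## References

[1] R.R. Bahadur, L.J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Statist. 27 (1956) 1115–1122.

[2] R.J. Carroll, D.B.H. Cline, An asymptotic theory for weighted least-squares with weights estimated by replication, Biometrika 75 (1988) 35–43.

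[3] F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi, Learning entangled single-sample Gaussians, in: Proc. ACM–SIAM Symposium on Discrete Algorithms, 2014.

[4] W.G. Cochran, Problems arising in the analysis of a series of similar experiments, J. R. Stat. Soc. Suppl. 4 (1937) 102–118.

[5] S. Compton, G. Valiant, Near-optimal mean estimation with unknown, heteroskedastic variances, in: Proc. ACM Symposium on Theory of Computing, 2024. arXiv:2312.02417.

[6] L. Devroye, S. Lattanzi, G. Lugosi, N. Zhivotovskiy, On mean estimation for heteroscedastic random variables, Ann. Inst. Henri Poincaré Probab. Stat. 59 (2023) 1–20.

[7] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[8] W.A. Fuller, J.N.K. Rao, Estimation for a linear regression model with unknown diagonal covariance matrix, Ann. Statist. 6 (1978) 1149–1158.

[9] A. Gloria, F. Otto, An optimal variance estimate in stochastic homogenization of discrete elliptic equations, Ann. Probab. 39 (2011) 779–856.

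[10] Y. Han, A. Shetty, J. Shkrob, An empirical Bayes perspective on heteroskedastic mean estimation, 2026. arXiv:2603.13499.

[11] J. Hu, J. You, X. Zhou, Improved estimation of fixed effects panel data partially linear models with heteroscedastic errors, J. Multivariate Anal. 154 (2017) 96–111.

[12] G. Kézdi, Robust standard error estimation in fixed-effects panel models, Manuscript, Budapest University of Economics, 2003.

[13] P. Kline, R. Saggio, M. Sølvsten, Leave-out estimation of variance components, Econometrica 88 (2020) 1859–1898.

[14] Y. Liang, H. Yuan, Learning entangled single-sample Gaussians in the subset-of-signals model, in: Proc. Conference on Learning Theory, 2020. arXiv:2007.05557.

[15] J. Neyman, E.L. Scott, Consistent estimates based on partially consistent observations, Econometrica 16 (1948) 1–32.

[16] A. Pensia, V. Jog, P.-L. Loh, Estimating location parameters in entangled single-sample distributions, 2019. arXiv:1907.03087.

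[17] J.H. Stock, M.W. Watson, Heteroskedasticity-robust standard errors for fixed effects panel data regression, Econometrica 76 (2008) 155–174.

[18] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[19] N.Th. Varopoulos, Tensor algebras and harmonic analysis, Acta Math. 119 (1967) 51–112.
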